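\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Lab}{\mathrm{Label}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}
\title{Beyond Hidden $Z$-Matrices: Every Positive Definite Linear Complementarity Problem is One Linear Program of Quasi-Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The linear complementarity problems with a given hidden $Z$-matrix are solved by one linear program in which $q$ occurs only on the right-hand side. Positive definite matrices need not be hidden $Z$. We show that they have the same property once auxiliary variables are allowed. For every real positive definite matrix $A$ of order $n$, symmetric or not, one linear program with $n^{O(\log n)}$ variables and constraints solves LCP$(q,A)$ exactly for all real $q$. Its objective and its constraint matrix do not depend on $q$. The bound involves neither an encoding length nor a condition number. The general bound available before is exponential in $n$.\\

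\noindent{\bf Keywords:} Hidden $Z$-matrix, linear complementarity problem, positive definite matrix, parametric linear program, extended formulation.\\

\noindent{\bf AMS subject classifications:} 90C33, 90C05, 90C20, 90C31.
\end{abstract}

\section{Introduction}
For $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
\begin{equation}\label{feas}
w=q+Az\ge 0,\qquad z\ge 0,
\end{equation}
\begin{equation}
z^Tw=0 .
\end{equation}
The matrix $A$ is a hidden $Z$-matrix if $AX=Y$ and $r^TX+s^TY>0$ for some $Z$-matrices $X,Y$ and some vectors $r,s\ge0$. Mangasarian \cite{man} proved that every feasible LCP$(q,A)$ is then solved by minimizing $(r+A^Ts)^Tz$ subject to (\ref{feas}). The objective is the same for all $q$. This theorem motivates the study of the class by Cottle and Pang \cite{cp}, Pang \cite{pang}, Dubey and Neogy \cite{dn}, and Jana, Dutta and Das \cite{jdd}, whose paper is our starting point.

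The underlying question is which complementarity problems are linear programs. The hidden $Z$ class gives only a partial answer, since it already misses positive definite matrices of order $3$. We therefore keep the form of Mangasarian's program and allow auxiliary variables.

\begin{defn}
An \emph{LP formulation} of a $P$-matrix $A$ is a linear program
\begin{equation}\label{lp}
\text{minimize } c^Ty\quad\text{subject to}\quad Cy\ge Fq,
\end{equation}
with real $c,C,F$ independent of $q$, such that for every $q\in R^n$ an optimal solution exists, and the first $n$ coordinates of every optimal solution solve LCP$(q,A)$. Its \emph{size} is the number of variables plus the number of constraints.
\end{defn}

A hidden $Z$-matrix that is a $P$-matrix has an LP formulation of size $3n$. Our main result, Theorem \ref{main}, is that \emph{every real positive definite matrix has an LP formulation of size $n^{O(\log n)}$}. As for extended formulations, the size does not measure the coefficients, which may be very large.

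Hempel, Goulart and Lygeros \cite{hgl} showed that every continuous piecewise affine map is obtained from a parametric linear program. Their program lists linear pieces. The solution map of a $P$-matrix has $2^n$ pieces, so the resulting bound is exponential. The construction of Ben-Tal and Nemirovski \cite{bn} gives small linear programs for convex quadratic problems, but they are only approximate. Exact representations of polynomial size by differences of linear programs were recently found for the support functions of $0/1$-polytopes such as the matching polytope \cite{vef}, in response to questions of Hertrich and Loho \cite{hl}. The slopes there are small integers. Here they are quotients of minors of an arbitrary real matrix.

Our proof uses several ideas from elsewhere. Searching over diagonal scalings, and compressing the logarithms of minors by a counting argument and the rounding of Frank and Tardos \cite{ft}, come from OpenAI's strongly polynomial algorithm for linear programming, as described by Li, Tang and Fang \cite{ltf}. The weighted recursion in Lemma \ref{search} follows the pattern of Parys's algorithm \cite{parys} and of the quasi-polynomial algorithms announced in 2026 by Soleymani and Farina and by OpenAI (see \cite{ltf,mvv}). We prove that lemma in full and claim no novelty for it. Medians of shifted computations are used in \cite{lsyz}.

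A fast algorithm does not by itself give an LP formulation. An algorithm branches, and it multiplies numbers that depend on $q$, whereas the output of (\ref{lp}) is continuous and piecewise linear in $q$. The new steps are Theorem \ref{compile}, which removes the branching exactly for arbitrary real data, and Lemma \ref{seeds}, which removes the multiplications.

Section 2 fixes the notation and states the known results that we use. Section 3 proves the main theorem and applies it to quadratic programs over boxes. Section 4 states what remains open.

\section{Preliminaries}
We assume $n\ge2$. Logarithms have base $2$, $\|\cdot\|$ is the maximum norm, and $e$ is the vector of ones. We write $x=x^+-x^-$ for the decomposition into positive and negative parts, and put $\sgn 0=1$. The symbol $\poly(n)$ denotes a polynomial bound that does not depend on $A$ or $q$.

A $Z$-matrix has nonpositive off-diagonal entries, and a $P$-matrix has positive principal minors. A matrix $A$, not necessarily symmetric, is positive definite if $x^TAx>0$ for all $x\ne0$.

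Put $u=(z,w)\in R^{2n}$ and $E=[-A,\ I]$, so that $w=q+Az$ reads $Eu=q$. Let
\[
Q(u)=z^Tw,\qquad \langle u,u'\rangle=z^Tw'+z'^Tw .
\]
Then $Q(u+u')=Q(u)+\langle u,u'\rangle+Q(u')$. If $A$ is positive definite, then $Q\ge0$ on $\ker E$.

A \emph{basis} is a set $B$ of $n$ indices of linearly independent columns of $E$. If $N$ is its complement, every solution of $Eu=q$ satisfies
\begin{equation}\label{tab}
u=T^Bu_N+b^B(q),
\end{equation}
where $ET^B=0$, the rows $N$ of $T^B$ form an identity matrix, and $b^B(q)$ is the basic solution. The entries of the matrices $T^B$ are the \emph{tableau entries}. They do not depend on $q$. The linear forms $q\mapsto b^B_s(q)$ are the \emph{basic forms}.

For a $P$-matrix, each $\sigma\in\{\pm1\}^n$ defines a basis $B(\sigma)$, which contains $z_i$ if $\sigma_i=1$ and $w_i$ otherwise. We say that $\sigma$ \emph{fits} $q$ if $b^{B(\sigma)}(q)\ge0$.

\begin{defn}
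Fix positive reals $\gamma_1,\dots,\gamma_m$. A \emph{test} asks whether
\[
a f+a'\Big(\prod_{j\in J}\gamma_j\Big)f'>0 ,
\]
where $a,a'\in\{0,\pm1\}$, $J\subseteq\{1,\dots,m\}$, and $f,f'$ are either two tableau entries or the values at $q$ of two basic forms. It is encoded by the indicator vectors of the bases, indices, signs and set $J$ involved. A \emph{basis circuit} for $A$ is a Boolean circuit with constant inputs and with additional gates that answer encoded tests. For every $q$, these gates must receive valid encodings, and the output must be a sign vector that fits $q$. The size of the circuit is $m$ plus the number of gates.
\end{defn}

We use four known results.

\begin{theorem}{\rm\cite{cps}}\label{pmat}
A positive definite matrix is a $P$-matrix. If $A$ is a $P$-matrix, then LCP$(q,A)$ has exactly one solution for every $q$.
\end{theorem}

\begin{theorem}{\rm\cite{hof}}\label{hoffman}
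For every real matrix $C$ there is a constant $H$ such that, whenever $\{y:Cy\ge b\}$ is nonempty, every point $y'$ has distance at most $H\|(b-Cy')^+\|$ from it.
\end{theorem}

\begin{theorem}{\rm(Dirichlet; see \cite{gls})}\label{dir}
For $y\in R^m$ and an integer $M\ge2$ there are an integer $1\le\nu\le M^m$ and an integer vector $k$ with $\|\nu y-k\|\le1/M$.
\end{theorem}

\begin{theorem}{\rm\cite{gls}}\label{ell}
Suppose that a convex function on $R^m$ can be evaluated at rational points, to any requested number of digits, in polynomial time. Then its minimum over a rational box can be computed to within $\eta$ in time polynomial in the encoding length and $\log(1/\eta)$.
\end{theorem}

\section{Main results}
We begin with a matrix to which Mangasarian's theorem does not apply.

\begin{examp}\rm
Let $A=\left[\begin{array}{rrr}1&1&-1\\-1&1&1\\1&-1&1\end{array}\right]$. Then $A+A^T=2I$ and $Ae=e$. Suppose that $X,Y$ show $A$ to be hidden $Z$. Then $X$ is nonsingular, and some matrix $W$, whose $i$th row is the $i$th row of $X$ or of $Y$ for each $i$, has a nonnegative inverse \cite[Theorem 2.1]{jdd}. The vector $v=X^{-1}e$ satisfies $Wv=e$, so $v\ge0$. If $x$ is column $j$ of $X$, then $(Ax)_{j+2}=x_j-x_{j+1}+x_{j+2}\le0$, with indices modulo $3$. Hence $e^Tx\le2x_{j+1}\le0$. This gives the contradiction $3=e^TXv\le0$.
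\end{examp}

Our first aim is to turn a basis circuit into a linear program. A \emph{step} with input $x$ is a program $\min\{c^Ty:Cy\ge Fx\}$ that is feasible for every $x$ and whose objective is nonnegative on the feasible set. It always has an optimal solution.

\begin{lemma}\label{chain}
Consider a finite sequence of steps, in which the input of each step consists of $q$ and the variables of the earlier steps. Impose all their constraints together. For a suitable positive combination of the objectives, independent of $q$, the result is a step whose optimal solutions are optimal in each original step, given the earlier variables.
\end{lemma}
\begin{proof}
By induction it suffices to treat two steps. Let $\psi_1(q)$ and $\psi_2(q,y_1)$ be their optimal values. By duality $\psi_2$ is a maximum of finitely many linear forms, so it has a Lipschitz constant $K$. By Theorem \ref{hoffman}, a feasible $y_1$ has distance at most $H(c_1^Ty_1-\psi_1(q))$ from the optimal set of the first step, with $H$ independent of $q$. Take the objective $(HK+1)c_1^Ty_1+c_2^Ty_2$. If $y_1$ is not optimal, we lower this objective by moving $y_1$ to a nearest optimal point and optimizing $y_2$ again. So $y_1$ is optimal, and then so is $y_2$.
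\end{proof}

\begin{theorem}\label{compile}
If a real $P$-matrix has a basis circuit of size $S$, then it has an LP formulation of size polynomial in $n$ and $S$.
\end{theorem}
\begin{proof}
By Lemma \ref{chain} it is enough to give a sequence of steps that ends with the solution, whichever optimal solutions are chosen along the way. Linear maps are steps, and so is $t^+=\min\{y:y\ge0,\ y\ge t\}$. We can therefore compute maxima, minima, norms and, by sorting, medians. We can also \emph{clip} a number $t$ to $[-r,r]$, that is, compute $\max(-r,\min(t,r))$.

\emph{Simulating the circuit.} Fix a constant $K'\ge1$, and suppose that $\rho>0$ and $q'$ have been computed, with $\|q'\|\le K'\rho$. Let $\Omega$ be a large constant, independent of $q'$ and $\rho$. Represent a bit $\beta$ by the number $\beta\rho$. Negation is subtraction from $\rho$, and conjunction is a minimum. If $|t|\le\Omega\rho$, then clipping $t$ to $[-\Omega\beta\rho,\Omega\beta\rho]$ gives $\beta t$. Thus bits can select coordinates and signs. They can also control multiplication by $\gamma_j$, through $t+(\gamma_j-1)\beta t$.

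Given the indicator bits $\beta_s$ of a basis $B$ and vectors $y,v$, consider the step
\begin{equation}\label{solve}
\text{minimize } e^T\xi\quad\text{subject to}\quad Eu=y,\quad |u_s-v_s|\le\xi_s+\Omega\,\beta_s\rho,\quad \xi\ge0 .
\end{equation}
If $\|y\|,\|v\|\le K'\rho$ and $\Omega$ is large, its value is $0$ and its optimal $u$ is $T^Bv_N+b^B(y)$. The choice $(y,v)=(q',0)$ gives the basic forms. Taking $y=0$ and $v$ equal to $\rho$ times a unit vector gives $\rho$ times the tableau entries.

Hence we can compute the left side $t$ of any encoded test, multiplied by $\rho$ if the test concerns tableau entries. We return $\min(\rho,\Omega t^+)$. This represents the right answer unless $0<t<\rho/\Omega$. There are finitely many tests, so for large $\Omega$ this exception never occurs for tableau entries. Let $\mathcal F$ be the finite set of nonzero linear forms in $q$ that occur as left sides of tests. The whole circuit is simulated correctly if
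\begin{equation}\label{margin}
|f(q')|\ge\rho/\Omega\quad\text{for all } f\in\mathcal F .
\end{equation}

\emph{Shifts.} For every $\theta>0$ there are $t_1,\dots,t_{2n+1}\in R^n$ of norm at most $\theta$ with the following property. If $\Omega$ is large, then for all $\bar q$ and $\rho>0$, at most $n$ of the points $\bar q+\rho t_j$ violate (\ref{margin}). To see this, take any $n+1$ indices $j$, a form $f_j\in\mathcal F$ for each of them, and a nontrivial relation $\sum\lambda_jf_j=0$. Then
\[
\sum\lambda_jf_j(\bar q+\rho t_j)=\rho\sum\lambda_jf_j(t_j).
\]
For generic shifts the last sum is nonzero for each of the finitely many choices of indices and forms. So the $n+1$ numbers $|f_j(\bar q+\rho t_j)|$ cannot all be less than $\rho/\Omega$.

\emph{One round.} Let $\Phi(x)=x^--Ax^+$. By Theorem \ref{pmat}, $\Phi$ is a piecewise linear bijection, and the solution is $z=(x^*)^+$ with $x^*=\Phi^{-1}(q)$. Let $\Phi_\sigma$ be the nonsingular linear map that agrees with $\Phi$ on the orthant with signs $\sigma$. Put
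\[
\mu(\sigma)=\max\big(\{0\}\cup\{|x_i^*|:\sigma_ix_i^*<0\}\big).
\]
Choose $K\ge1$, depending only on $A$, such that $\Phi$ and $\Phi^{-1}$ are $K$-Lipschitz and
\begin{equation}\label{err}
\|\Phi_\sigma^{-1}q-x^*\|=\|\Phi_\sigma^{-1}(\Phi(x^*)-\Phi_\sigma x^*)\|\le K\mu(\sigma).
\end{equation}
Take $\theta=1/(2K^3)$ and $K'=3K^2+1$.

A round starts from a point $x$. It computes $\rho=\|q-\Phi(x)\|$ and clips the coordinates of $x$ to $[-2K\rho,2K\rho]$, which gives $\bar x$. It sets $d=x-\bar x$ and $\bar q=q-\Phi(d)$. For each $j$ it simulates the circuit at $\bar q+\rho t_j$ to obtain $\sigma$, and computes $d+\Phi_\sigma^{-1}\bar q$. The last term is $z-w$ for $(z,w)=b^{B(\sigma)}(\bar q)$, so it is given by (\ref{solve}). The round returns the coordinatewise median of the $2n+1$ results.

If $\rho=0$, then $d=x=x^*$, all numbers in the simulations vanish, and the round returns $x^*$.

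Let $\rho>0$. We have $\|x-x^*\|\le K\rho$. So if $d_i\ne0$, then $x_i^*-d_i$ has the sign of $d_i$ and modulus at least $K\rho$. Therefore $\Phi(x^*-d)=\bar q$, and $\|\bar q\|\le3K^2\rho$. At least $n+1$ simulations satisfy (\ref{margin}); call them correct. The output $\sigma$ of a correct simulation names an orthant that contains a point within $K\theta\rho$ of $x^*-d$. It follows that $\sigma_i=\sgn d_i$ whenever $d_i\neq0$, and that
\[
\mu(\sigma)\le K\theta\rho,\qquad d+\Phi_\sigma^{-1}\bar q=\Phi_\sigma^{-1}q .
\]
Let $\mu$ be the largest $\mu(\sigma)$ among the correct simulations. They form a majority, so by (\ref{err}) the median is within $K\mu$ of $x^*$.

\emph{Termination.} The next round has $\rho\le K^2\mu$. So either it starts at $x^*$, or its value of $\mu$ is at most $K^3\theta\mu=\mu/2$. But $\mu$ always belongs to the set $\{0,|x_1^*|,\dots,|x_n^*|\}$. Hence $n+1$ rounds, starting from $x=0$, end exactly at $x^*$. The construction uses $(n+1)(2n+1)$ simulations, each of size polynomial in $n$ and $S$.
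\end{proof}

It remains to construct a small basis circuit. We use the following search problem. Let $h\in\{\pm1\}^n$ and $a\in(R\cup\{-\infty\})^n$ be unknown, with some $a_i$ finite. The \emph{height} of $i$ at $p\in R^n$ is $a_i-h_ip_i$. Let $M(p)$ be the largest height. Define the \emph{depth} of $i$ and the \emph{window} of width $W$ by
\[
d_i(p)=M(p)-(a_i-h_ip_i),\qquad S(p,W)=\{i:d_i(p)\le W\}.
\]
A sign vector is \emph{$W$-correct at $p$} if it agrees with $h$ on $S(p,W)$.

\begin{lemma}\label{search}
Suppose that an oracle returns a $1$-correct sign vector at any given rational point. For an integer $\Lambda\ge2$, a $2^\Lambda$-correct vector at $0$ can be found with $\Lambda^{O(\log n)}$ bit operations and oracle calls. The coordinates of the queries have $O(\Lambda)$ bits.
\end{lemma}
\begin{proof}
A move of norm $X$ changes $M$ by at most $X$ and each finite depth by at most $2X$. Call a move from $p$ to $p+\eta\sigma$ \emph{good} if $\sigma$ is $2\eta$-correct at $p$. A good move lowers $M$ by exactly $\eta$ and increases no depth. For every $v$ we have
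\begin{equation}\label{disp}
h_iv_i\ge M(p)-M(p+v)-d_i(p).
\end{equation}

A \emph{weighting} $\omega$ consists of positive numbers $\omega_i(1),\omega_i(-1)$ whose product $\pi$ does not depend on $i$. Put $\omega(S)=\sum_{i\in S}\omega_i(h_i)$. The uniform weighting $\omega^0$ has all weights equal to $1/n$.

We define two procedures $\Lab_m(p,W,\omega,o)$, $m=1,2$, where $W$ is a power of two and $o\in\{\pm1\}^n$. Let $c_1=32$ and $c_2=4096$. We claim that the output is $(W/c_m)$-correct at $p$ provided that
\begin{enumerate}[(i)]
\item $\omega(S(p,W))\le1$, and
\item in the case $m=1$, either $h=o$ on $S(p,W)$ or $h=-o$ on $S(p,W)$.
\end{enumerate}
The call $\Lab_2(0,2^{\Lambda+12},\omega^0,e)$ then gives the required vector.

Write $c=c_m$, $V=W/(4c)$ and $\eta=W/(8c^2)$. A \emph{walk} with a weighting $\omega'$ consists of $c^2$ successive moves $x\leftarrow x+\eta\,\Lab_m(x,V,\omega',o)$. Its length is $W/8$.

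\medskip\noindent\textbf{Algorithm} $\Lab_m(p,W,\omega,o)$\textbf{:}

\noindent Step I: If $W\le1$, return the oracle's answer at $p$. If $\pi>1$, return for each $i$ a sign of least weight.

\noindent Step II: Obtain $\omega^1$ from $\omega$ by multiplying each $\omega_i(o_i)$ by $4/3$. Obtain $\omega^2$ from $\omega$ by multiplying each $\omega_i(-o_i)$ by $4/3$. Starting at $p$, walk with $\omega^1$ and then with $\omega^2$. Let the endpoint be $p+v$.

\noindent Step III: Let $\tau=\Lab_m(p+v,W/2,\omega,o)$. Obtain $\omega^3$ from $\omega$ by multiplying each $\omega_i(\tau_i)$ by $2/3$ and each $\omega_i(-\tau_i)$ by $2$. Starting again at $p$, walk with $\omega^3$. Let the endpoint be $p+v'$.

\noindent Step IV: If $m=1$, return $\sgn(v+v')$. If $m=2$, let $\sigma=\sgn v$, $\sigma'=\sgn v'$ and $\bar p=p+(W/128)(\sigma+\sigma')$. Return $\sigma_i$ where $\sigma_i=\sigma_i'$, and the signs of $\Lab_1(\bar p,W/128,\omega^0,\sigma)$ elsewhere.

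\medskip
We prove the claim by induction on $W$. Put $S=S(p,W)$. Step I is correct, because if $\pi>1$ then $\omega_i(h_i)\le1<\omega_i(-h_i)$ for $i\in S$.

Every point $x$ of the three walks is within $W/4$ of $p$, so $S(x,W/2)\subseteq S$. In particular the calls in Steps II and III inherit (ii). We show that at least one of the following holds:
\[
(\alpha)\quad M(p+v)=M(p)-W/4,\qquad\qquad(\beta)\quad M(p+v')=M(p)-W/8 .
\]
If all moves in Step II are good, we have $(\alpha)$. Otherwise let $x$ be the start of the last move in Step II that is not good. Since $V/c=2\eta$, condition (i) fails for the call at $x$. So the set $S'=S(x,V)\subseteq S$ has $\omega(S')>3/4$. At $p+v$ its members have depth at most $V+2\eta\le W/(2c)$. Hence $\tau=h$ on $S'$, and
\[
\omega^3(S)\le\tfrac23\,\omega(S')+2\,(1-\omega(S'))<1 .
\]
Thus all moves of the third walk are good, which gives $(\beta)$.

Let $m=1$. By (ii), one of $\omega^1(S),\omega^2(S)$ equals $\omega(S)$. So one of the walks in Step II has only good moves, and $M(p+v)\le M(p)$. By (\ref{disp}) and $\|v'\|\le W/8$, in both cases $(\alpha)$ and $(\beta)$ we get $h_i(v_i+v_i')\ge W/8-2d_i(p)$. This is positive if $d_i(p)\le W/32$.

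Let $m=2$. By (\ref{disp}), one of $\sigma,\sigma'$ is $(W/16)$-correct at $p$. Consider $i$ with $d_i(p)\le W/4096$. If $\sigma_i=\sigma_i'$, the output is right at $i$. Otherwise $i$ belongs to $J=\{j\in S(p,W/16):\sigma_j\ne\sigma_j'\}$. Either $h=\sigma$ on $J$ or $h=-\sigma$ on $J$. The heights in $J$ are the same at $p$ and $\bar p$, and every other height at $\bar p$ is at most $M(p)-W/64$. Hence $S(\bar p,W/128)\subseteq J$ and $d_i(\bar p)\le W/4096$. The call to $\Lab_1$ therefore satisfies (i) and (ii) and is right at $i$. This proves the claim.

We count the calls for a fixed $m$. One recursive call halves $W$ and keeps $\pi$. The other $3c^2$ calls decrease $W$ and multiply $\pi$ by $4/3$. Let $N_k$ bound the number of calls when $k$ such multiplications make $\pi>1$. We may take $N_0=1$ and $N_k=(\Lambda+13)(1+3c^2N_{k-1})$. Initially $\pi=n^{-2}$, so $k=O(\log n)$ and $N_k=\Lambda^{O(\log n)}$. Each call of $\Lab_2$ starts at most one recursion of $\Lab_1$, so the total is also $\Lambda^{O(\log n)}$. All query coordinates are multiples of $2^{-27}$ of modulus at most $2^{\Lambda+12}$.
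\end{proof}

We would like the numbers $a_i$ to be the logarithms of the positive coordinates of the solution. Their range is not bounded in terms of $n$, so it must be compressed. We first treat the numbers that do not depend on $q$.

Let $\mathcal C$ consist of the nonzero tableau entries, together with the nonzero coefficients that occur when a basic form is expanded in linearly independent basic forms. Put $L=160n^3$ and $\eps=2^{-\chi n^2}$, where $\chi$ is a large absolute integer constant chosen in Lemma \ref{oracle}.

\begin{lemma}\label{scales}
There are $r\le\poly(n)$, positive reals $g_1,\dots,g_r$ with $g_r=\eps$, and positive integers $H_1,\dots,H_r\le2^{\poly(n)}$ such that, with
\[
G_t=\Big\{\sum_jk_jg_j:\ k_j\text{ an integer},\ |k_j|\le tH_j\Big\},
\]
\begin{enumerate}[(i)]
\item $g_j\ge LH_{j+1}g_{j+1}$ for $j<r$, and $H_r\eps\ge\log(1/\eps)+2$;
\item $\log|\gamma|$ is within $\eps$ of $G_1$ for every $\gamma\in\mathcal C$.
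\end{enumerate}
\end{lemma}
\begin{proof}
By Cramer's rule each $\gamma\in\mathcal C$ is a quotient $f(A)/f'(A)$ of nonzero values of integer polynomials in $n^2$ variables. These polynomials have degree at most $\Delta$ and sum of absolute coefficients at most $2^\Delta$, where $\Delta\le\poly(n)$. Choose $D\le\poly(n)$ with
\[
2^D>(D+D\Delta+2)(D\Delta+1)^{n^2}.
\]
Take any $D$ of these polynomials $f_1,\dots,f_D$, and form their $2^D$ subset products. The logarithm of the number of polynomials that can arise as sums of subfamilies of these products is at most the right side above. So two different subfamilies have the same sum, and some nonempty signed sum of products vanishes. At $A$, its two largest terms in modulus differ by a factor of at most $2^D$. Hence
\[
\Big|\sum_i\alpha_i\log|f_i(A)|\Big|\le D\quad\text{for some nonzero }\alpha\in\{0,\pm1\}^D .
\]
Let $y$ be a maximal list of numbers $\log|f(A)|$ that satisfies no inequality of this form. It has fewer than $D$ entries. By maximality, each $\log|\gamma|$ is within $2D$ of $\alpha^Ty$ for an integer vector $\alpha$ with $\|\alpha\|\le2$.

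Put $R_0=2D+\log(1/\eps)+2$, $M=(2D+2)L$ and $y^1=y$, and write $\rho_j=\|y^j\|$. While $\rho_j>M^{D+1}R_0$, apply Theorem \ref{dir} to $y^j/\rho_j$ to get $\nu_j$ and $k^j$, and set
\[
g_j=\rho_j/\nu_j,\qquad H_j=2D\nu_j,\qquad y^{j+1}=y^j-g_jk^j .
\]
Then $\|k^j\|=\nu_j$, $\rho_{j+1}\le g_j/M$, $g_j>MR_0$ and $H_jg_j=2D\rho_j$. The support of $y^{j+1}$ is strictly smaller than that of $y^j$, so the process stops at an index $r\le D$. Set $g_r=\eps$ and $H_r=\lceil(2D\rho_r+R_0)/\eps\rceil$. These inequalities give (i). Expanding $\alpha^Ty=\sum_{j<r}(\alpha^Tk^j)g_j+\alpha^Ty^r$ gives (ii).
\end{proof}

Elements of $G_t$ are stored as their coefficient vectors. Define $\tilde g_r=\eps$, $\tilde g_j=LH_{j+1}\tilde g_{j+1}$ and $\varphi(\sum k_jg_j)=\sum k_j\tilde g_j$. For $g\in G_{L/4}$, the number $\varphi(g)$ is rational and has $\poly(n)$ bits. By (i), in both sums the first nonzero term is at least twice as large in modulus as the sum of the later terms. Consequently, for $g\in G_{L/4}$,
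\begin{equation}\label{comp}
\begin{array}{l}\text{either }\varphi(g)=g,\text{ or $g$ and $\varphi(g)$ have the same sign}\\ \text{and both have modulus at least }\log(1/\eps).\end{array}
\end{equation}
Also, $G_{L/8}$ is ordered lexicographically by its coefficient vectors.

As constants for the tests we take the $\poly(n)$ numbers $2^{\pm2^ig_j}$ with $1\le2^i\le LH_j$. Then binary search with $\poly(n)$ tests locates $\log|f/f'|$ among the elements of $G_t$ for $t\le L/8$. Here $f,f'$ are two nonzero tableau entries or two nonzero values of basic forms.

A \emph{proxy} is $0$ or a number $\pm2^g$ with $g\in G_{10n^2}$. It is a proxy \emph{for} $x$ if $x$ equals the proxy times a factor in $[1-3n\eps,1+3n\eps]$. Lemma \ref{scales}(ii) lets us compute a proxy for each tableau entry.

The values of the basic forms need not have proxies. The next lemma replaces $q$ by another vector for which the relevant values do. Write $\ell(f)=\log|f(q)|$ for a basic form with $f(q)\ne0$. One such form $f'$ \emph{covers} another, $f$, if $\ell(f)-\ell(f')$ is within $\eps$ of $G_3$. A \emph{seed list} is a list of such forms, none of which covers another.

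\begin{lemma}\label{seeds}
Let $A$ be a $P$-matrix. A seed list has at most $n$ members. For each seed list there is a vector $\hat q$ with the following properties.
\begin{enumerate}[(i)]
\item The solutions $(z,w)$ of LCP$(q,A)$ and LCP$(\hat q,A)$ have the same support, and each coordinate of the latter has a proxy.
\item Given the list and a basic form $f$, one can either compute a proxy for $f(\hat q)$ or find that $f$ can be added to the list. This takes $\poly(n)$ tests at $q$ and $\poly(n)$ bit operations.
\end{enumerate}
\end{lemma}
\begin{proof}
The seeds $f_a$ are linearly independent. Otherwise a minimal dependence has at most $n+1$ terms, with coefficients in $\pm\mathcal C$. At $q$, its two largest terms in modulus differ by a factor of at most $n$. So some $\ell(f_a)-\ell(f_b)$ is within $\log n+2\eps$ of $G_2$, and hence within $\eps$ of $G_3$. This is a contradiction.

\emph{Positions of the seeds.} Draw an arc from $a$ to $b$ whose length is the least element of $G_{9n}$ that is at least $\ell(f_a)-\ell(f_b)$, if there is one. No cycle has negative length. Let $\lambda_a\le0$ be the least length of a path starting at $a$, the empty path included. These numbers are computable in polynomial time, and
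\begin{equation}\label{pos}
\ell(f_a)-\ell(f_b)\le g\ \Longrightarrow\ \lambda_a-\lambda_b\le g
\end{equation}
for all $g\in G_{9n}$.

The rest of this paragraph is needed only for the analysis. Fix $\sigma$ that fits $q$. Append new seeds until all basic forms of $B(\sigma)$ that are nonzero at $q$ are covered. There are still at most $n$ seeds. Define the arcs that involve a new seed as above, but with $G_9$ in place of $G_{9n}$. For a new seed $x$, consider the paths from $x$ whose vertices, except perhaps the last, are new. The value of such a path is its length plus $\lambda_b$ if it ends at an old seed $b$, and its length plus $\max G_{9n}$ otherwise. Let $\lambda_x$ be the least value. All positions lie in $G_{9n^2}$.

We check that (\ref{pos}) holds for all seeds and all $g\in G_9$. If $a$ is new, this follows from the definition of $\lambda_a$. If $a$ is old and the other seed $x$ is new, prefix the arc $(a,x)$ to a simple optimal path from $x$. The result has at most $n$ arcs, so its length lies in $G_{9n}$. If it ends at an old seed, (\ref{pos}) for the old seeds shows that its value is at least $\lambda_a$. Otherwise its value is at least $0\ge\lambda_a$.

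\emph{Proxies.} If $f$ is covered, take the first seed $f_a$ that covers it, and the least $g_f\in G_3$ within $\eps$ of $\ell(f)-\ell(f_a)$. Put $\hat f=\sgn(f(q))\,2^{\lambda_a+g_f}$. If $f(q)=0$, put $\hat f=0$. We can compute $\hat f$ when $f(q)=0$ or an old seed covers $f$. In the remaining case $f$ can be added to the given list.

For covered $f,f'$ and $g\in G_2$, apply (\ref{pos}) with $g-g_f+g_{f'}+2\eps\in G_9$. This gives
\begin{equation}\label{cons}
\ell(f)-\ell(f')\le g\ \Longrightarrow\ \log|\hat f/\hat f'|\le g+2\eps .
\end{equation}

\emph{The vector $\hat q$.} Let $U$ be the span of the basic forms that vanish at $q$, and choose a basis of $U$ among them. Extend it by covered forms $y_1,\dots,y_k$ to a basis of the span of $U$ and all covered forms. Choose the extension to minimize $\prod|y_j(q)|$ divided by the absolute determinant of the basis, taken in fixed coordinates. Let $\hat q$ be a vector at which $U$ vanishes and $y_j(\hat q)=\hat y_j$ for all $j$.

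Let $f$ be covered, and write $f=\sum\alpha_jy_j$ modulo $U$, where $\alpha_j\in\mathcal C\cup\{0\}$. For $\alpha_j\neq0$ put
\[
r_j=\alpha_jy_j(q)/f(q),\qquad \hat r_j=\alpha_j\hat y_j/\hat f .
\]
These two numbers have the same sign, and $\sum r_j=1$. Exchanging $y_j$ for $f$ multiplies the minimized quantity by $1/|r_j|$, so $|r_j|\le1$.

If $|r_j|\ge\eps$, then $\ell(y_j)-\ell(f)=\log|r_j|-\log|\alpha_j|$ lies between two elements of $G_2$ at distance $\eps$. Using (\ref{cons}) in both directions gives $|\log(\hat r_j/r_j)|\le3\eps$. If $|r_j|<\eps$, the upper bound alone gives $|\hat r_j|\le2\eps$. In both cases $|\hat r_j-r_j|\le3\eps$. Therefore $f(\hat q)/\hat f=\sum\hat r_j$ is within $3n\eps$ of $1$.

This proves (ii). It also shows that $b^{B(\sigma)}(\hat q)$ has proxies and has the same signs and zeros as $b^{B(\sigma)}(q)$, which proves (i).
\end{proof}

We can now supply the oracle for Lemma \ref{search}. If $x$ has the chosen proxy $\pm2^g$, put $\tilde x=\pm2^{\varphi(g)}$, and put $\tilde0=0$. Fix $q\ne0$ and a seed list, and let $u^*=(z^*,w^*)$ be the solution for $\hat q$. Define
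\begin{equation}\label{hidden}
h_i=\begin{cases}1&\text{if }z_i^*>0,\\-1&\text{otherwise,}\end{cases}\qquad a_i=\log(\tilde z_i^*+\tilde w_i^*).
\end{equation}
Every finite $a_i$ has modulus at most $2^{\poly(n)}$.

\begin{lemma}\label{oracle}
Let $A$ be positive definite. Given a rational $p$, one can either enlarge the seed list or find a sign vector that is $1$-correct at $p$ for (\ref{hidden}). The number of tests and bit operations is polynomial in $n$ and the encoding length of $p$.
\end{lemma}
\begin{proof}
Let $D_s=2^{-p_i}$ if $s$ is the index of $z_i$, and $D_s=2^{p_i}$ if it is the index of $w_i$. For a basis with tableau $T$ and basic solution $b$ at $\hat q$, put
\[
\bT_{sj}=D_s\tilde T_{sj}/D_j,\qquad \bb_s=D_s\tilde b_s,\qquad \bu_s=D_s\tilde u^*_s .
\]
The finite heights at $p$ are the logarithms of the positive coordinates of $\bu$. We must give the right sign to every pair that contains a coordinate $\bu_s\ge\|\bu\|/2$.

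\emph{Transfer of inequalities.} Consider a true inequality $\sum_\nu X_\nu\ge0$ with at most $n!(2n)^n$ terms. Suppose that each term is a signed product of at most $2n$ tableau entries and coordinates of $b$ or $u^*$, and that the scaling by $D$ multiplies all terms by the same factor. We claim that the corresponding products of bold quantities satisfy
\begin{equation}\label{transfer}
\sum_\nu\mathbf X_\nu\ge-\delta\max_\nu|\mathbf X_\nu|,\qquad\delta=2^{O(n\log n)}\eps .
\end{equation}
Passing to proxies changes each term by a factor $1+O(n^2\eps)$. The nonzero terms then have exponents in $G_{L/8}$. By (\ref{comp}), $\varphi$ keeps the largest term largest. The ratio of any other term to it is either unchanged by $\varphi$, or has modulus at most $\eps$ both before and after. Finally, scaling multiplies the whole inequality by a positive number. This proves (\ref{transfer}). Equations are treated as two inequalities.

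\emph{A bounded tableau.} Start from the basis $w_1,\dots,w_n$ and visit each of these rows $s$ once. Find a column $j$ that maximizes $|\bT_{sj}|$, and exchange $s$ for $j$ if the maximum exceeds $1$. The new tableau $T'$ satisfies
\[
T'_{js}T_{sj}=1,\quad T'_{jk}T_{sj}=-T_{sk},\quad T'_{is}=T_{ij}T'_{js},\quad T'_{ik}=T_{ik}+T_{ij}T'_{jk},
\]
for the other basic indices $i$ and nonbasic indices $k$. Its proxies are computed afresh. By (\ref{transfer}), the bold entries of the new row have modulus at most $2$, and the largest modulus in any other basic row grows by a factor of at most $4$. So the final basis has $|\bT_{sj}|\le4^n$ for all $s,j$.

Request proxies for the basic forms of this basis. If a request enlarges the seed list, stop. Otherwise we know $\bb$, which is nonzero because $q\ne0$. Put $\beta=\bb/\|\bb\|$.

Call a quantity \emph{moderate} if its modulus is $2^{O(n)}$ independently of $\chi$. Call it \emph{negligible} if its modulus is at most $2^{-\chi'n}$, where $\chi'$ depends only on $\chi$ and tends to infinity with it. Square roots and moderate multiples of negligible quantities are negligible.

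Since $Q\ge0$ on $\ker E$, the symmetric matrix with entries $\langle T_{\cdot j},T_{\cdot k}\rangle$ has nonnegative principal minors. By (\ref{transfer}), the principal minors of its bold version $\bS$ are at least $-16^{n^2}\delta$. So for $t>0$,
\[
\det(\bS+tI)\ge t^n-2^n16^{n^2}\delta\max(1,t)^n .
\]
Thus every negative eigenvalue of $\bS$ is negligible. Round $\bS$, add a negligible multiple of $I$ and take an approximate Cholesky factor. This gives, in polynomial time, a rational matrix $\Gamma$ with moderate entries such that $\bS-2\Gamma^T\Gamma$ is negligible.

\emph{A convex problem.} On the box $0\le v\le e$, $0\le\tau\le16^n$, define
\[
u=\bT v+\tau\beta,\qquad\kappa=\tau Q(\beta)-\langle u,\beta\rangle,\qquad y=(2\Gamma v,\ \tau-\kappa).
\]
These are linear in $(v,\tau)$ and moderate. For two points of the box, expansion gives $\langle u,u'\rangle=v^T\bS v'-\tau\kappa'-\tau'\kappa$. Hence, up to a negligible error,
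\begin{equation}\label{lor}
2\langle u,u'\rangle=y^Ty'-(\tau+\kappa)(\tau'+\kappa').
\end{equation}
For each coordinate $s$ consider the convex function
\[
F_s(v,\tau)=\max\Big\{0,\ \tfrac12-u_s,\ \max_j(-u_j),\ \|y\|_2-\tau-\kappa\Big\}.
\]

Let $s,s'$ be the indices of $z_i,w_i$. For a suitable absolute constant $c_0$ and $\eta=2^{-c_0n}$, the minima of $F_s$ and $F_{s'}$ cannot both be at most $\eta$. If they were, the minimizers would satisfy $\langle u,u'\rangle\ge1/4-2^{O(n)}\eta$, since $u,u'\ge-\eta e$ and $u_s,u'_{s'}\ge1/2-\eta$. But (\ref{lor}) and the Cauchy--Schwarz inequality bound $\langle u,u'\rangle$ from above by $2^{O(n)}\eta$ plus a negligible term.

Next we show that $\min F_s$ is negligible if $\bu_s\ge\|\bu\|/2$. Take $v=\bu_N/\|\bu\|$ and $\tau=\|\bb\|/\|\bu\|$. Transferring (\ref{tab}) gives
\[
\|\bu-\bT\bu_N-\bb\|\le\delta\max(4^n\|\bu\|,\|\bb\|).
\]
Therefore $\tau\le16^n$, and $u$ differs negligibly from $\bu/\|\bu\|$, which is nonnegative and complementary. In particular $\langle u,u\rangle$ is negligible. By (\ref{lor}), so is $\|y\|_2^2-(\tau+\kappa)^2$.

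Moreover $u^*-b\in\ker E$ and $Q(u^*)=0$, so $Q(b)-\langle u^*,b\rangle\ge0$. Transfer this inequality and divide by $\|\bb\|\,\|\bu\|$. We find that the negative part of $\kappa$ is negligible. Since $\tau\ge0$, it follows that $\|y\|_2-\tau-\kappa$ is negligible, and so is $F_s(v,\tau)$.

Fix $\chi$ so large that all the negligible quantities above are less than $\eta/4$. The entries of $\bT$ and $\beta$ are moderate and are zero or signed powers of $2$ with known rational exponents, so Theorem \ref{ell} applies. For each $i$, compute $\min F_s$ to within $\eta/4$, where $s$ is the index of $z_i$. Return $1$ if the result is at most $\eta/2$, and $-1$ otherwise. By the two properties of the functions $F_s$, this vector is $1$-correct at $p$.
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{main}
Every real positive definite matrix $A$ of order $n$ has an LP formulation of size $n^{O(\log n)}$. The implied constant is absolute.
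\end{theorem}
\begin{proof}
The coordinates of $q$ are basic forms, so we can test whether $q=0$. In that case every sign vector fits.

Otherwise start with the empty seed list. Choose $\Lambda\le\poly(n)$ such that $2^\Lambda\ge2\max\varphi(G_{10n^2})$. Run the search of Lemma \ref{search} with the oracle of Lemma \ref{oracle}, and restart it whenever the seed list grows. By Lemma \ref{seeds} there are at most $n$ restarts.

During the last run the data (\ref{hidden}) are fixed, and every index with finite $a_i$ lies in $S(0,2^\Lambda)$. So the output $\sigma$ agrees with $h$ at all these indices, and $B(\sigma)$ contains the support of the solution for $\hat q$. By Lemma \ref{seeds}(i) it contains the support of the solution for $q$. Thus $\sigma$ fits $q$.

This algorithm uses $n^{O(\log n)}$ bit operations and tests. Apart from the answers to tests, it needs only the integers $H_j$, which do not depend on $q$. The usual simulation of an oracle machine by a circuit has polynomial overhead, and unused test gates can be given a fixed valid encoding. So $A$ has a basis circuit of size $n^{O(\log n)}$. Theorem \ref{compile} completes the proof.
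\end{proof}

\begin{remk}\rm
For a positive diagonal matrix $D$, LCP$(q,A)$ and LCP$(Dq,DA)$ have the same solutions. So Theorem \ref{main} also holds whenever $DA$ is positive definite for some such $D$.
\end{remk}

The theorem extends to two-sided bounds, with the bounds as further parameters.

\begin{corol}
Let $H$ be a real symmetric positive definite matrix of order $n$. There is a linear program of size $n^{O(\log n)}$, with fixed objective, fixed constraint matrix and right-hand side linear in $(a,l,r)$, that has the following property. For all $a$ and all $l\le r$ it has an optimal solution, and the first $n$ coordinates of every optimal solution form the minimizer of $\frac12x^THx+a^Tx$ on the box $l\le x\le r$.
\end{corol}
\begin{proof}
Let $x$ be the minimizer. Put $P=H^{-1}$, $\lambda=(Hx+a)^+$ and $\mu=(Hx+a)^-$, so that $x=P(\lambda-\mu-a)$. For $\theta>0$, the vector $(x-l+\theta\mu,\ r-x+\theta\lambda)$ is nonnegative and complementary to $(\lambda,\mu)$. Thus $(\lambda,\mu)$ solves LCP$(q,A)$ with
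\[
A=\left[\begin{array}{cc}P&\theta I-P\\ \theta I-P&P\end{array}\right],\qquad q=\left[\begin{array}{c}-Pa-l\\Pa+r\end{array}\right].
\]
The quadratic form of $A$ is $(\lambda-\mu)^T(P-\frac\theta2I)(\lambda-\mu)+\frac\theta2\|\lambda+\mu\|_2^2$, which is positive definite for small $\theta$. Apply Theorem \ref{main} and add the linear equation for $x$.
\end{proof}

\section{Conclusion}
With auxiliary variables, the linear programming property of hidden $Z$-matrices extends to all real positive definite matrices. The solution map has $2^n$ linear pieces, yet one linear program of size $n^{O(\log n)}$ reproduces it exactly, however badly the matrix is conditioned. This is an existence theorem and is not proposed as a numerical method.

We have not proved a polynomial bound. The only superpolynomial loss is in Lemma \ref{search}, so a polynomial-time solution of that search problem would give formulations of polynomial size. Polynomial bounds for closely related searches have been announced \cite{ltf,mpg}; we have not verified that they apply here. We also leave open the positive semidefinite case, where the solution map need not be single-valued or continuous.

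\end{document}
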